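# The value of randomization for rank dependent utility in decision trees

Claude

*Autonomous unpublished manuscript*

**Keywords:** Algorithmic decision theory; Rank dependent utility; Decision trees; Mixed strategies; Discrepancy

## Abstract

An agent who maximizes rank dependent utility (RDU) may strictly prefer a mixed strategy to every pure one. We ask how much of this advantage remains when nature has already randomized. More precisely, we consider decision trees with utilities in $[0,1]$ whose decision nodes are each reached with probability at most $\delta$, and continuous probability weighting functions $\varphi$. For every concave $\varphi$, we determine the largest possible advantage up to absolute constant factors, by a formula in the second differences of $\varphi$. The upper bound holds without concavity. The largest advantage is zero if $\varphi$ is convex, and otherwise it is at least of order $\delta^2\log(1/\delta)$ as $\delta\to0$. This is the exact order for non-convex $\varphi$ with a Lipschitz derivative. We also obtain the exact order for piecewise linear functions and for the usual inverse S-shaped ones. Finally, let $\varphi$ be concave, non-linear and efficiently computable, with a Lipschitz derivative. Unless NP = RP, $\delta^2\log(1/\delta)$ is then also the order of the smallest expected additive error with which the best pure strategy can be approximated in time polynomial in $1/\delta$ and the size of the tree.

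## 1. Introduction

When the consequences of a plan depend on events of known probability, the plan induces a lottery, and a decision criterion ranks these lotteries. Under expected utility, tossing a coin between two plans is never better than following the better of the two. Quiggin's rank dependent utility (RDU) model [20] transforms decumulative probabilities by a weighting function $\varphi$, and the toss can then be strictly better than both plans. However, an agent who may not toss coins can use the events she has observed for the same purpose.

**Example 1.** Let $\varphi(p)=2p-p^2$. An agent chooses between the sure utility $3/4$ and an even gamble on the utilities $0$ and $1$. Both options have RDU value $3/4$. Taking the first with probability $\theta$ has value $3/4+\theta(1-\theta)/4$, so a fair coin is worth $1/16$.

Assume now that she first observes one of $n$ equally likely signals, with $n$ odd. Taking the sure utility after $(n-1)/2$ of the signals is a pure strategy, and the coin is now worth only $1/(16n^2)$.

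Jeantet and Spanjaard [14] studied the optimization of RDU in decision trees. For concave piecewise linear $\varphi$, they gave a mixed integer program for the best pure strategy, whose linear relaxation yields the best mixed strategy. They also showed by an example that mixing can strictly increase RDU, but they did not bound the increase. Example 1 suggests the following question. *How much can randomization be worth if every decision node is reached with probability at most $\delta$?* We denote the answer by $\Gamma_\varphi(\delta)$, the utilities being normalized to $[0,1]$. For concave piecewise linear $\varphi$, it is the worst additive integrality gap of the program of [14] on such trees.

From Example 1, one might guess that $\Gamma_\varphi(\delta)$ has order $\delta^2$ for smooth $\varphi$. This fails for every continuous non-convex $\varphi$. When the decision nodes offer different lotteries, the errors made by a pure strategy accumulate across scales of utility.

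Our main result determines $\Gamma_\varphi(\delta)$ up to absolute constants for every continuous concave $\varphi$. The answer depends on how sharply $\varphi$ bends and also on the number of places where it does so: bending in $K$ places matters at the scale $\delta\sqrt{\log 2K}$. The same methods give all the rates in Table 1. None of them involves the height of the tree or the number of outcomes.

**Table 1.** Order of $\Gamma_\varphi(\delta)$ as $\delta\to0$, for continuous $\varphi$.

| | Function $\varphi$ | Order |
|---|---|---|
| (a) | convex | $0$ |
| (b) | not convex, with a Lipschitz derivative | $\delta^2\log(1/\delta)$ |
| (c) | not convex, piecewise linear | $\delta$ |
| (d) | linear interpolant of $2p-p^2$ with $m\ge2$ equal pieces, where $m\delta\sqrt{\log 2m}\le1$ | $\delta\sqrt{\log m}/m$, uniformly in $m$ |
| (e) | the worst 2-Lipschitz function for the given $\delta$ | $\delta\sqrt{\log(1/\delta)}$ |
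| (f) | power, Karmarkar or Prelec function with parameter in $(0,1)$ | $\varphi(\delta)$ |

Section 2 recalls RDU and introduces a local measure of concavity. Section 3 discusses earlier work. Section 4 gives the bounds on $\Gamma_\varphi$, and Section 5 deals with the computation of pure strategies. Two proofs are deferred to Appendix A.

## 2. Rank dependent utility

Throughout, a *weighting function* is a continuous non-decreasing map $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$, and $\log$ is the logarithm in base 2. Consider a lottery with finite support that yields a utility $U\in[0,1]$. Its decumulative function is $G(t)=\Pr(U\ge t)$, and its value is
$$RDU=\int_0^1\varphi(G(t))\,dt .$$
Common choices, with $0<\gamma<1$, are the power function $p^\gamma$, Karmarkar's function $p^\gamma/(p^\gamma+(1-p)^\gamma)$ [15], and Prelec's function $\exp(-(-\ln p)^\gamma)$ [19].

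The *bulge* of $\varphi$ on an interval $I=[x,y]$ is
$$\beta(I)=\varphi\Big(\frac{x+y}2\Big)-\frac{\varphi(x)+\varphi(y)}2 .$$
Bulges of other functions are defined in the same way. Two intervals *overlap* if their interiors meet. A family of $K\ge1$ non-overlapping subintervals $I_1,\dots,I_K$ of $[0,1]$ is *$\delta$-admissible* if each has length at most $\delta\sqrt{\log 2K}$. We set
$$\Psi_\varphi(\delta)=\sup\Big\{\min_k\beta(I_k):\ (I_1,\dots,I_K)\text{ is $\delta$-admissible},\ K\ge1\Big\}.$$
Very short intervals show that $\Psi_\varphi(\delta)\ge0$. We write $\Psi^P_\varphi(\delta)$ when the family is required to lie in an interval $P$.

**Example 2.** Consider row (d) of Table 1. The slope of $\varphi$ drops by $2/m$ at each of $m-1$ breakpoints. An interval with a positive bulge has a breakpoint in its interior, so only families with $K\le m-1$ matter. An interval of length $r\le1/m$ has bulge at most $r/(2m)$, with equality if it is centered at a breakpoint. Hence $\Psi_\varphi(\delta)=\delta\sqrt{\log(2m-2)}/(2m)$.

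We will use two elementary facts. The second is classical in the theory of approximately convex functions [18].

**Lemma 1.** *Every interval $I$ contains an interval of half its length whose bulge is at least $\beta(I)/4$.*

**Proof.** If $I',I'',I'''$ are the left, middle and right halves of $I$, then $\beta(I)=\beta(I')+2\beta(I'')+\beta(I''')$. □

**Lemma 2.** *Let $F$ be continuous on $[0,1]$, with all bulges at most $b$, where $b\ge0$. Then $\mathbb E F(X)\ge F(\mathbb EX)-2b$ for every finitely supported random variable $X$ in $[0,1]$.*

**Proof.** Let $M$ be the largest excess of $F$ over its chord on $[x,y]$, attained at $z$. By symmetry, assume $z-x\le y-z$. The bulge on $[x,2z-x]$ is at least $M-M/2$, so $M\le2b$. This proves the claim for laws on at most two points. Every finitely supported law is a mixture of such laws with the same mean. □

## 3. Position of the paper

Whether randomization can help is well understood. Machina [17] discusses it for non-expected utility agents, and Wakker [21] characterizes aversion to probabilistic mixtures under RDU by the convexity of $\varphi$. Delage, Kuhn and Wiesemann [9] study the question for risk measures. Brihaye et al. [7] show that randomized strategies are needed in Markov decision processes under cumulative prospect theory. In the opposite direction, an atomless observation can replace a coin, by the purification theorem of Dvoretzky, Wald and Wolfowitz [10]; see [2] for approximate purification in games. Our results are a quantitative version of this principle for RDU. We are not aware of earlier matching bounds in terms of $\delta$.

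General tools give weaker estimates. Take $\varphi$ with a Lipschitz derivative. Drawing all decisions independently loses $O(\delta)$. A Shapley–Folkman argument, in the spirit of Aubin and Ekeland [1], loses $O(d\delta^2)$ when there are $d$ distinct utilities. The iterated rounding of Beck and Fiala [5], as used for permutations and monotone matrices [6,11], approximates $G$ uniformly within $O(\delta\log(1/\delta))$. Squaring this error leaves one logarithm too many. The scale $\sqrt{\log n}$ is known in that literature from Franks's lower bound on the root-mean-squared discrepancy of permutations [12].

We borrow several ideas from discrepancy theory. Our rounding procedure is an unbiased form of iterated rounding; see Bansal [3] for a general treatment of such procedures. Giving smaller errors to constraints that come earlier in a list appears in work of Beck [4]. Our lower bounds use Haar matrices, whose discrepancy was studied by Kunisky [16]. Our hardness proof follows Charikar, Newman and Nikolov [8] in composing set splitting with a matrix of large discrepancy. The main new step is to fit the rounding error, at each probability level, to the local shape of an arbitrary $\varphi$, and to show that this fit is optimal up to a constant for every concave $\varphi$.

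## 4. The value of randomization in a decision tree

### 4.1. Decision tree formalism

A decision tree is a finite rooted tree made of decision nodes, chance nodes and leaves. Edges leaving a chance node carry probabilities, and leaves carry utilities in $[0,1]$. A *pure strategy* selects an edge at each decision node. A *mixed strategy* selects a probability distribution on these edges. As in [14], a strategy $\sigma$ is evaluated by the RDU value of the lottery it induces at the root. We write $G_\sigma$ for the decumulative function of this lottery.

Let $\pi(D)$ be the product of the chance probabilities on the path to a node $D$. The tree is *$\delta$-fine* if $\pi(D)\le\delta$ for every decision node $D$. For $0<\delta\le1$, define
$$\Gamma_\varphi(\delta)=\sup_{\delta\text{-fine trees}}\Big(\max_{\sigma\text{ mixed}}RDU(\sigma)-\max_{\sigma\text{ pure}}RDU(\sigma)\Big).$$

This quantity also has a meaning for arbitrary trees. It is the largest loss caused by forbidding randomization at the decision nodes with $\pi(D)\le\delta$. Indeed, fixing an optimal mixed strategy at the other decision nodes turns them into chance nodes and leaves a $\delta$-fine tree.

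### 4.2. Main results

**Theorem 1.** *There is an absolute constant $C$ such that $\Gamma_\varphi(\delta)\le C\,\Psi_\varphi(\delta)$ for every weighting function $\varphi$ and every $\delta\in(0,1]$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that $\Gamma_\varphi(\delta)\ge c\,\Psi^P_\varphi(\delta)$ whenever the weighting function $\varphi$ is concave on the interval $P$. In particular, for every concave weighting function and every $\delta\in(0,1]$,*
$$c\,\Psi_\varphi(\delta)\le\Gamma_\varphi(\delta)\le C\,\Psi_\varphi(\delta).$$

The next result requires neither smoothness nor an interval of concavity.

**Theorem 3.** *If a weighting function $\varphi$ is not convex, there is $c_\varphi>0$ such that $\Gamma_\varphi(\delta)\ge c_\varphi\,\delta^2\log(1/\delta)$ for all sufficiently small $\delta$.*

Theorems 1 and 2 are proved in the next two subsections, and Theorem 3 in Appendix A.

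### 4.3. Upper bound: rounding a mixed strategy

Consider finitely many *blocks* $i$, each with a finite set of *options* $a$ and a probability vector $x_i=(x_{i,a})_a$. Each option has a vector $f_{i,a}$ with
$$0\le f_{i,a}(1)\le\dots\le f_{i,a}(M)\le\delta .$$
A permutation $rk$ of $\{1,\dots,M\}$ ranks the coordinates by priority.

**Lemma 3.** *One can choose options $a_i$ at random, with $a_i$ distributed as $x_i$, so that for every coordinate $j$ the error*
$$\sum_i f_{i,a_i}(j)-\sum_{i,a}x_{i,a}f_{i,a}(j)$$
*is a sum of at most $\log(4\,rk(j))$ martingale differences, each of absolute value at most $8\delta$.*

**Proof.** Put $f_{i,a}(0)=0$ and $f_{i,a}(M+1)=\delta$. A block is *undecided* if $x_i$ is not a unit vector. We modify $x$ in phases $r=R,R-1,\dots,1$, where $R\ge1$ and $2^R$ is at least the number of blocks. At the start of phase $r$, at most $2^r$ blocks will be undecided. The phase has three steps.

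1. Let $A(j)=\sum x_{i,a}f_{i,a}(j)$, the sum being over the undecided blocks and their options.
2. For each positive multiple $\mu$ of $8\delta$ with $\mu<A(M+1)$, find the least $j$ with $A(j)\ge\mu$, and *protect* $j-1$ and $j$. Also protect all coordinates of rank at most $2^{r-2}$.
3. Consider the polytope of all probability vectors for the undecided blocks that leave $A$ unchanged at the protected coordinates. Write the current point as a convex combination of vertices, and move to a vertex drawn with these weights.

Since $A(M+1)\le2^r\delta$, the number $k$ of protected coordinates is at most $2^{r-1}$, and it is zero when $r=1$. If $n$ blocks are undecided, a vertex has at most $n+k$ non-zero entries, so at most $k$ blocks remain undecided. The invariant is therefore maintained, and all blocks are decided after phase 1. The successive values of $x$ form a martingale, which gives the stated marginals.

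We now bound the change at an unprotected coordinate $j$ during one phase. Count $0$ and $M+1$ as protected, since $A$ cannot change there. Let $j^-<j<j^+$ be the nearest protected coordinates. If $A(j^+)-A(j^-)>8\delta$, then step 2 protects two adjacent coordinates in $[j^-,j^+]$, which is impossible. The sum defining $A$, taken over the same blocks, is non-decreasing before and after the move and is unchanged at $j^\pm$. Hence it changes by at most $8\delta$ at $j$.

Finally, coordinate $j$ can change only in the phases with $2^{r-2}<rk(j)$. □

**Proof of Theorem 1.** Fix $b>\Psi_\varphi(\delta)$, a $\delta$-fine tree, and a mixed strategy with utility $U$ and decumulative function $G$. We construct a random pure strategy whose expected loss is $O(b)$. All implied constants are absolute.

*Step 1: locating the sensitive levels.* Call an interval *bad* if its bulge is at least $b$. For $k=1,2,\dots$, let $I_k$ be a shortest bad interval that overlaps none of $I_1,\dots,I_{k-1}$. It exists by compactness as long as there is a candidate. The lengths are non-decreasing and $(I_1,\dots,I_k)$ is not $\delta$-admissible, so
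$$|I_k|>\delta\sqrt{\log 2k}\ge\delta .$$
In particular, the process stops. Let $q_k$ be the midpoint of $I_k$. If there is no bad interval, put $q_1=0$. Define
$$v(p)=\min_k\big\{\delta^2\log 2k+\delta\,|p-q_k|\big\}\ \ge\ \delta^2 .$$
This is the squared error that we will allow at level $p$.

Let $I\subseteq[p-R,p+R]$ be bad, and let $I_k$ be the first selected interval that it overlaps. Then $|I_k|\le|I|\le2R$ and $|p-q_k|\le2R$. Consequently
$$v(p)\le|I|^2+2R|I|\le4R\,|I|. \tag{1}$$

*Step 2: rounding.* The blocks are the decision nodes $D_i$ with $\pi(D_i)>0$ and no decision node above them. In the subtree of $D_i$, the mixed strategy induces a convex combination of the lotteries of pure substrategies. Those with positive weight are the options, and their weights form $x_i$.

For $z\in[0,1]$ and $u$ in the support of $U$, let $\chi_z(u)$ be the number
$$\frac{z-\Pr(U>u)}{\Pr(U=u)}$$
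truncated to $[0,1]$. It is non-decreasing in $z$. Moreover, $\mathbb E\chi_z(U)=z$, and $\chi_{G(t)}(u)$ is the indicator of $u\ge t$. For a pure strategy $\sigma$ made of options, let $F_\sigma(z)$ be the expectation of $\chi_z$ under its lottery. Then $F_\sigma$ is non-decreasing and $G_\sigma(t)=F_\sigma(G(t))$.

Take as coordinates the grid points $z=0,1/N,\dots,1$, where $N=\lceil1/\delta\rceil$. Their spacing lies between $\delta/2$ and $\delta$. Let $f_{i,a}(z)$ be $\pi(D_i)$ times the expectation of $\chi_z$ under option $a$. Rank the grid points by increasing $v$, and let $\sigma$ be the strategy given by Lemma 3.

Suppose $v(z)=y\delta^2$, so that $y\ge1$. Every grid point of rank at most $rk(z)$ lies within $y\delta$ of some $q_k$ with $k\le2^{y-1}$. Hence $rk(z)\le2^{y-1}(4y+1)$ and $\log(4\,rk(z))\le5y$. The Azuma–Hoeffding inequality gives
$$\mathbb E(F_\sigma(z)-z)^4=O(y^2\delta^4)=O(v(z)^2).$$
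If $p$ lies between adjacent grid points $z$ and $z'$, then by monotonicity $|F_\sigma(p)-p|$ is at most $\delta$ plus the larger of the absolute errors at $z$ and $z'$. Also, $v(z)$ and $v(z')$ are at most $v(p)+\delta^2\le2v(p)$. Thus, for every $p\in[0,1]$,
$$\mathbb EF_\sigma(p)=p,\qquad\mathbb E(F_\sigma(p)-p)^4=O(v(p)^2). \tag{2}$$

*Step 3: bounding the loss.* Fix $p$ and write $v=v(p)$. Let $J=[m-h,m+h]$ be a bad interval, and put $R=|m-p|+h$. Let $i\ge0$ be the largest integer with $\beta(J)\ge4^ib$. By Lemma 1, $J$ contains a bad interval of length $2h/2^i$. By (1), $2^i\le8Rh/v$, and therefore
$$\beta(J)<4^{i+1}b\le256\,b\,R^2h^2/v^2 .$$
The bulge of $x\mapsto(x-p)^4$ on $J$ is $-6(m-p)^2h^2-h^4\le-R^2h^2/2$. This function is convex, so adding it does not increase the bulge on any other interval. It follows that all bulges of
$$x\mapsto\varphi(x)+512\,b\,(x-p)^4/v^2$$
are at most $b$. Lemma 2 and (2) now give
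$$\varphi(p)-\mathbb E\varphi(F_\sigma(p))\le2b+512\,b\,\mathbb E(F_\sigma(p)-p)^4/v^2=O(b).$$
Take $p=G(t)$ and integrate over $t\in[0,1]$. The expected loss of $\sigma$ is $O(b)$, so some pure strategy loses $O(b)$. Letting $b$ decrease to $\Psi_\varphi(\delta)$ completes the proof. □

### 4.4. Lower bounds: trees in which the coin matters

We use two constructions. The first, as in Example 1, offers a gamble against its certainty equivalent.

**Lemma 4.** *If $\varphi$ is concave on an interval $I$ of length at most $\delta$, then $\Gamma_\varphi(\delta)\ge\beta(I)/12$.*

**Proof.** Let $I=[x,y]$ and $H=\varphi(y)-\varphi(x)$. We may assume $H>0$. Choose $w_1<w_2$ with $\varphi(w_i)=\varphi(x)+iH/3$. These points cut $I$ into parts of lengths $d_1\le d_2\le d_3$. Let $\varepsilon$ be the largest excess of $\varphi$ over its chord on either $[x,w_2]$ or $[w_1,y]$. Evaluating these excesses at $w_1$ and $w_2$ respectively gives
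$$\frac H3\cdot\frac{d_2-d_1}{d_1+d_2}\le\varepsilon,\qquad\frac H3\cdot\frac{d_3-d_2}{d_2+d_3}\le\varepsilon .$$
The excess over the chord of $I$ equals $H(d_2+d_3-2d_1)/(3|I|)$ at $w_1$ and $H(2d_3-d_1-d_2)/(3|I|)$ at $w_2$. Both are at most $3\varepsilon$. On each of the three parts, $\varphi$ exceeds its own chord by at most $\varepsilon$. Hence $\beta(I)\le4\varepsilon$.

Take $i\in\{1,2\}$, $w=w_i$ and $\lambda=i/3$. A chance node leads to utility $1$ with probability $x$, to utility $0$ with probability $1-y$, and otherwise to a decision node. One option there is the sure utility $\lambda$. The other yields $1$ with probability $(w-x)/(y-x)$ and $0$ otherwise. Both pure strategies have value $\varphi(w)$. Choosing the sure utility with probability $\theta$ has value
$$\lambda\,\varphi((1-\theta)w+\theta y)+(1-\lambda)\,\varphi((1-\theta)w+\theta x).$$
The gain is $\lambda$ times an excess over the chord of $[w,y]$, plus $1-\lambda$ times an excess over the chord of $[x,w]$. Both terms are non-negative. For suitable $i$ and $\theta$, one of them equals $\varepsilon/3$. □

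The second construction uses many decision nodes. For $g\in\mathbb R^n$, put $g(0)=g(n+1)=0$ and $\|g\|=\sum_{k=0}^n|g(k)-g(k+1)|$.

**Lemma 5.** *Let $g_1,\dots,g_m\in\mathbb R^n$ satisfy $\|g_i\|\le\delta$. Let $1=p_0>p_1>\dots>p_{n+1}=0$ have consecutive differences at least $m\delta$. Then there is a $\delta$-fine tree whose pure strategies are indexed by $\varepsilon\in\{-1,1\}^m$ and have values*
$$\frac1n\sum_{k=1}^n\varphi\Big(p_k+\sum_i\varepsilon_ig_i(k)\Big),$$
*and in which a mixed strategy has value $\frac1n\sum_{k=1}^n\varphi(p_k)$.*

**Proof.** Let $\nu_i$ be the signed measure with mass $\nu_i(k)=g_i(k)-g_i(k+1)$ at utility $k/n$, for $0\le k\le n$. Its total mass is zero. The root is a chance node. With probability $\|g_i\|$, it leads to a decision between the normalized positive part and the normalized negative part of $\nu_i$. With probability $p_k-p_{k+1}-\sum_i|\nu_i(k)|\ge0$, it leads to a leaf of utility $k/n$.

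Decision $i$ contributes the measure $|\nu_i|+\varepsilon_i\nu_i$. Hence $G_\sigma(k/n)=p_k+\sum_i\varepsilon_ig_i(k)$. Tossing a fair coin at every decision node gives $p_k$ instead. □

Let $S_L$ denote a sum of $L$ independent uniform signs.

**Lemma 6.** *Let $n=2^L$ with $L\ge1$, and $a=\delta/6$. Let $1=p_0>p_1>\dots>p_{n+1}=0$ have consecutive differences at least $n\delta$. Suppose that numbers $s_k\ge0$ and a function $B:\mathbb R\to[0,\infty)$ satisfy*
$$\varphi(p_k+u)\le\varphi(p_k)+s_ku-B(u)\qquad(1\le k\le n,\ |u|\le n\delta).$$
*Then $\Gamma_\varphi(\delta)\ge\inf_{c\in\mathbb R}\mathbb E\,B(aS_L+c)$.*

**Proof.** Repeatedly halving $\{1,\dots,n\}$ produces $n-1$ dyadic sets $Q$ of size at least 2. The Haar vector $h_Q$ equals $1$ on the left half of $Q$, $-1$ on its right half, and $0$ elsewhere. Put
$$c_Q=\frac{\sum_ks_kh_Q(k)}{\sum_ks_k},\qquad g_Q(k)=a\,(h_Q(k)-c_Q)\quad(1\le k\le n), \tag{3}$$
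with $c_Q=0$ if all $s_k$ vanish. Then $|c_Q|\le1$, $\|g_Q\|\le6a=\delta$, and $\sum_ks_kg_Q(k)=0$. Apply Lemma 5 to these vectors. (When $c_Q=0$, decision $Q$ amounts to accepting or declining a fair bet.)

Fix any signs $\varepsilon_Q$ and let $e=\sum_Q\varepsilon_Qg_Q$. Then $|e(k)|\le n\delta$ and $\sum_ks_ke(k)=0$. Thus this pure strategy loses at least $\frac1n\sum_kB(e(k))$ against the mixed one.

Draw $k$ uniformly by choosing successive halves. Whatever the signs $\varepsilon_Q$, each of the $L$ choices adds a fresh uniform sign to $\sum_Q\varepsilon_Qh_Q(k)$. So $e(k)$ is distributed as $aS_L$ plus a constant. □

**Example 3.** For $n=4$, the Haar vectors are $(1,1,-1,-1)$, $(1,-1,0,0)$ and $(0,0,1,-1)$. Every signed sum of them has entries $2,0,0,-2$ in some order. A pure strategy can move its errors from one threshold to another, but it cannot make them cancel.

**Proof of Theorem 2.** Take a $\delta$-admissible family of $K$ intervals in $P$ with bulges at least $b>0$. If one of them has length at most $2\delta$, Lemmas 1 and 4 give $\Gamma_\varphi(\delta)\ge b/48$.

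Otherwise $K>8$. Let $n=2^L$ be the largest power of two with $n(n+2)\le K$. Then $L\ge1$ and $K\le8n^2$, so $\log 2K\le6L$. Going from right to left, keep every $(n+1)$th interval until $n$ are kept. At least $n$ discarded intervals separate any two kept intervals, and separate each from the ends of $P$. All these distances therefore exceed $n\delta$.

Apply Lemma 1 five times to each kept interval. We obtain intervals $J_1,\dots,J_n$ with bulges at least $b'=b/1024$ and lengths at most $\delta\sqrt{6L}/32\le a\sqrt L/2$, where $a=\delta/6$.

Let $s_k\ge0$ be the slope of the chord on $J_k$, and let $p_k$ maximize the excess of $\varphi$ over this chord. Extend the chord to a line. By concavity, the excess over this line is maximal on $P$ at $p_k$, and it is non-positive on $P$ outside the interior of $J_k$. Hence Lemma 6 applies, with $B(u)=b'$ for $|u|\ge a\sqrt L/2$ and $B(u)=0$ otherwise.

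Since $\mathbb ES_L^4\le3L^2$, the Paley–Zygmund inequality gives $\Pr(|S_L|\ge\sqrt L/2)\ge3/16$. By symmetry, $\Pr(|aS_L+c|\ge a\sqrt L/2)\ge3/32$ for every $c$. Therefore $\Gamma_\varphi(\delta)\ge3b'/32$. □

### 4.5. Application to the usual weighting functions

**Proposition 1.** *The orders listed in Table 1 hold.*

**Proof.** (a) All bulges are non-positive, so $\Psi_\varphi(\delta)=0$.

(b) A $\delta$-admissible family either has $K\le1/\delta$ or has a member shorter than $\delta$. In both cases, it has a member of length at most $\delta\sqrt{\log(2/\delta)}$. Here $\beta(I)=O(|I|^2)$, and Theorems 1 and 3 give the result.

(c) In a family with positive bulges, $K$ is at most the number of breakpoints, and $\beta(I)=O(|I|)$. So $\Psi_\varphi(\delta)=O(\delta)$. For the lower bound, apply Lemma 4 around a breakpoint where the slope drops.

(d) This follows from Example 2 and Theorem 2.

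(e) The upper bound follows as in (b), now with $\beta(I)\le|I|/2$. For the lower bound, take $L=\lfloor\frac14\log(1/\delta)\rfloor$, $n=2^L$ and $a=\delta/6$. Let $\varphi(p)=p+\sin(\omega p)/\omega$, where $\omega$ is a multiple of $2\pi$ with $1\le\omega a\sqrt L\le2$. For small $\delta$, we can choose $n$ maxima of the sine spaced as in Lemma 6. The lemma applies with $s_k=1$ and $B(u)=(1-\cos\omega u)/\omega$. It gives
$$\Gamma_\varphi(\delta)\ge\frac{1-(\cos\omega a)^L}{\omega}\ge\frac{1-e^{-1/2}}{\omega}=\Omega(\delta\sqrt L).$$

(f) Each of these functions is concave on some $[0,p^*]$, convex on $[p^*,1]$ and Lipschitz near $p^*$, with $p^*=1$, $1/2$ and $1/e$ respectively. Moreover, $\varphi(p)/p^\gamma$ is non-increasing on $(0,p^*]$. Hence $\beta([0,\delta])\ge(2^{-\gamma}-\frac12)\varphi(\delta)$ for $\delta\le p^*$, and Lemma 4 gives the lower bound.

For the upper bound, take a $\delta$-admissible family with positive bulges. No member lies in $[p^*,1]$, and the bulge of an interval is at most the increase of $\varphi$ on it. If a member has length at most $2\delta$, its bulge is $O(\varphi(\delta)+\delta)=O(\varphi(\delta))$. Otherwise $K>8$, and the second member from the right lies in $[x,p^*]$ for some $x\ge K\delta$. By concavity, its bulge is at most
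$$\delta\sqrt{\log 2K}\;\frac{\varphi(x)}x\le K^{\gamma-1}\sqrt{\log 2K}\;\varphi(\delta)=O(\varphi(\delta)).$$
Theorem 1 concludes. □

## 5. Computing a pure strategy in a fine tree

The rounding procedure competes with the best mixed strategy. One could hope for a smaller error when competing only with the best pure strategy. For smooth concave $\varphi$, this gains at most a constant factor. In contrast with the NP-hardness proof of [14], where $\varphi$ depends on the instance, the function $\varphi$ is fixed here.

An algorithm receives a rational $\delta$ and a $\delta$-fine tree with rational data. We call it *efficient* if it is randomized and runs in time polynomial in $1/\delta$ and the size of the input.

**Theorem 4.** *Let $\varphi$ be a weighting function with a Lipschitz derivative, whose values at rational points can be computed to $k$ bits in time polynomial in $k$ and the size of the argument.*

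*(i) If $\varphi$ is concave, an efficient algorithm returns a pure strategy whose expected RDU value is within $O(\delta^2\log(2/\delta))$ of the mixed optimum.*

*(ii) If $\varphi$ is not convex, there is $c_\varphi>0$ such that, unless NP = RP, no efficient algorithm always returns a pure strategy whose expected RDU value is within $c_\varphi\,\delta^2\log(2/\delta)$ of the pure optimum.*

**Proof.** (i) Approximate $\varphi$ within $O(\delta^2)$ by a concave piecewise linear function with $O(1/\delta)$ rational pieces, and solve the linear program of [14].

In each block, decompose the resulting mixed substrategy as follows. Give each decision edge the product of the decision probabilities on the path up to and including it. Take a pure substrategy that uses only edges of positive weight, subtract the largest possible multiple of it, and repeat. Each round brings a weight to zero, so there are polynomially many options.

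Now carry out Step 2 of the proof of Theorem 1 with an arbitrary ranking. Each phase of Lemma 3 is a Carathéodory decomposition in a rational polytope. Its equations are drawn from a fixed matrix, so bit lengths grow by a fixed polynomial amount per phase. All ranks are $O(1/\delta)$, hence $G_\sigma(t)$ has mean $G(t)$ and variance $O(\delta^2\log(2/\delta))$. Since $\varphi'$ is Lipschitz, the expected loss satisfies the same bound.

(ii) This is proved by a reduction from set splitting in Appendix A. □

## 6. Conclusion

We have measured what an RDU maximizer loses by giving up randomization at decision nodes of probability at most $\delta$. For concave weighting functions, the worst loss is $\Psi_\varphi(\delta)$ up to absolute constants. For a non-convex weighting function it never decays faster than $\delta^2\log(1/\delta)$. The lower bounds use a single layer of binary decisions, while the upper bounds hold for trees of any height.

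The choice of $\varphi$ matters a great deal. If $k$ fair coins are observed before the first decision, pure strategies lose $O(k4^{-k})$ when $\varphi'$ is Lipschitz. For Karmarkar's function with $\gamma=0.2$, used in the experiments of [14], the worst loss over $\delta$-fine trees decays only as $\delta^{1/5}$.

Two questions remain open. We have not determined the order of $\Gamma_\varphi$ for every non-concave $\varphi$, since the bounds of Theorems 1 to 3 need not match when $\varphi$ changes curvature many times. We have also made no attempt to optimize constants, and the sharp constant is unknown even for $\varphi(p)=2p-p^2$.

## Appendix A. Proofs

Both proofs use points where a concave parabola touches $\varphi$ from above.

**Lemma 7.** *If $\varphi$ is not convex, there are rationals $0\le x<y\le1$, $d>0$ and $s_0>2\kappa>0$ with the following property. Put $f(p)=\varphi(p)+\kappa p^2$. For every $s\in[s_0,s_0+\kappa]$, all maximizers of $f(p)-sp$ on $[x,y]$ lie in $[x+d,y-d]$.*

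**Proof.** On some interval $[x,y]$ with rational ends, $\varphi$ exceeds its chord at a point $z$. The chord has positive slope because $\varphi$ is non-decreasing. For a rational $s_0$ near this slope and a small $d$, the value of $\varphi(p)-s_0p$ at $z$ exceeds its values on $[x,x+d]\cup[y-d,y]$ by a positive margin. The function $f(p)-sp$ differs from it by at most $2\kappa$, so a small $\kappa$ suffices. □

If $p\in[x+d,y-d]$ attains this maximum up to an additive error $\xi\ge0$, then
$$\varphi(p+u)\le\varphi(p)+(s-2\kappa p)u-\kappa u^2+\xi\qquad(|u|\le d), \tag{4}$$
and the slope $s-2\kappa p$ is positive.

**Proof of Theorem 3.** Constants may depend on $\varphi$, and $\delta$ is small. Put $L=\lfloor\frac14\log(1/\delta)\rfloor$, $n=2^L$ and $\eta=\kappa/n^2\ge\kappa\sqrt\delta$. For each slope $s=s_0+i\eta$ with $1\le i\le n^2$, choose a maximizer $p(s)$ as in Lemma 7. These points are non-increasing in $s$.

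*Case 1: consecutive points are at least $\delta$ apart.* Keep every $n$th point. Since $n\delta\le d$, inequality (4) allows us to apply Lemma 6 with $B(u)=\kappa u^2$. We get $\Gamma_\varphi(\delta)\ge\kappa\delta^2L/36$.

*Case 2: two consecutive points $p=p(s)$ and $p'=p(s+\eta)$ satisfy $0\le p-p'<\delta$.* By maximality, $f(p+2\delta)\le f(p)+2\delta s$ and $f(p')\le f(p)+s(p'-p)$. Also,
$$f(p-2\delta)\le f(p')+(s+\eta)(p-p'-2\delta)\le f(p)-2\delta s-\eta\delta .$$
With $\tau=s+\eta/4-2\kappa p=O(1)$, these inequalities give
$$\varphi(p\pm2\delta)\le\varphi(p)\pm2\delta\tau-\eta\delta/2 . \tag{5}$$

We need a second level at which to cancel the linear term. Take $x_1<w<y_1$ with $\varphi(w)>\varphi(x_1)$. For a small $\tau_0>0$ and a large $A$, the function
$$\varphi(z)-\tau_0z-A\max(z-w,0)^2$$
is larger at $w$ than at $x_1$ and $y_1$. It therefore has an interior maximizer $q$ on $[x_1,y_1]$. For some $\tau'\ge\tau_0$ and all small $|u|$,
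$$\varphi(q+u)\le\varphi(q)+\tau'u+Au^2 . \tag{6}$$
Since $\varphi$ is continuous and not constant, this can be done in two disjoint intervals, independently of $\delta$. Of the two resulting points, let $q$ be the one farther from $p$. Then $p$ and $q$ are bounded away from each other and from $0$ and $1$.

Apply Lemma 5 to the two levels $p$ and $q$ and to a single vector, with entry $2\delta$ at $p$ and $-2\delta\tau/\tau'$ at $q$. The tree is $C'\delta$-fine for a constant $C'\ge1$. By (5) and (6), each pure strategy loses at least $\eta\delta/4-O(\delta^2)=\Omega(\delta^{3/2})$.

In both cases, $\Gamma_\varphi(C'\delta)=\Omega(\delta^2\log(1/\delta))$, since $\Gamma_\varphi$ is non-decreasing. Rescaling $\delta$ gives the theorem. □

**Proof of Theorem 4(ii).** We use the bounded-occurrence form of a theorem of Guruswami [13], as employed in [8]. There are constants $D$ and $\rho>0$ for which the following problem is NP-hard.

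INSTANCE: $N$ sets of four elements, each element belonging to at most $D$ sets.

QUESTION: distinguish the following two cases.

- *Yes:* some assignment of signs to the elements gives every set the sum zero.
- *No:* every assignment gives at least $\rho N$ sets a non-zero sum.

We may assume that $N$ is large. Put $L=\lceil\log N\rceil$, $n=N2^L\le2N^2$, $\delta=N^{-5}$ and $a=\delta/(4D+2)$.

*The levels.* For each slope $s=s_0+k\kappa/n$ with $1\le k\le n$, a grid search finds in polynomial time a rational $p\in[x+d,y-d]$ that maximizes $f(p)-sp$ on $[x,y]$ up to $\delta^3$. Since $f'$ is Lipschitz, $|f'(p)-s|=O(\delta^{3/2})$. For the same reason, the $n$ points are then at mutual distance $\Omega(1/n)$. Number them $p_1>\dots>p_n$, and let $s_k>0$ be the slope in (4) at $p_k$.

*The decisions.* Divide $\{1,\dots,n\}$ into $N$ consecutive segments of length $2^L$, one for each set. For each element $v$ and each dyadic set $Q\subseteq\{1,\dots,2^L\}$ of size at least 2, define $h_{v,Q}$ as a copy of $h_Q$ on the segment of every set containing $v$, and zero elsewhere. Define $c_{v,Q}$ and $g_{v,Q}$ from $h_{v,Q}$ as in (3). Then $\|g_{v,Q}\|\le a(4D+2)=\delta$.

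There are $m\le8N^2$ vectors, and $m\delta=o(1/n)$. Lemma 5 therefore yields a $\delta$-fine tree, which is built in polynomial time. Let $V=\frac1n\sum_k\varphi(p_k)$.

For a pure strategy $\varepsilon$, put $H=\sum\varepsilon_{v,Q}h_{v,Q}$. Its deviation from the levels $p_k$ is
$$e(k)=a\,(H(k)-\bar c),\qquad\bar c=\frac{\sum_ks_kH(k)}{\sum_ks_k}.$$
It satisfies $\sum_ks_ke(k)=0$ and $|e(k)|\le m\delta\le d$.

*Yes case.* Use the splitting assignment for every $Q$. Then $H=0$, so $e=0$ and the strategy has value $V$.

*No case.* For each $Q$, at least $\rho N$ sets $E$ satisfy $|\sum_{v\in E}\varepsilon_{v,Q}|\ge2$. By orthogonality of the Haar vectors,
$$\frac1n\sum_kH(k)^2=\frac1N\sum_E\sum_Q\frac{|Q|}{2^L}\Big(\sum_{v\in E}\varepsilon_{v,Q}\Big)^2\ge4\rho L .$$
Since $H$ has mean zero, subtracting $\bar c$ cannot decrease its mean square. By (4), every pure strategy has value at most $V-T$, where
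$$T=4\kappa\rho a^2L-\delta^3=\Omega(\delta^2\log(2/\delta)).$$

Suppose that an efficient algorithm has expected error at most $T/4$ against the pure optimum. In the yes case, by Markov's inequality, it returns a strategy of value at least $V-T/2$ with probability at least $1/2$. In the no case, the value returned never exceeds $V-T$. Computing this value and $V$ within $T/10$ distinguishes the two cases with one-sided error, so NP = RP. □

## References

[1] J.-P. Aubin, I. Ekeland, Estimates of the duality gap in nonconvex optimization, Mathematics of Operations Research 1 (1976) 225–245.

[2] R. Aumann, Y. Katznelson, R. Radner, R. Rosenthal, B. Weiss, Approximate purification of mixed strategies, Mathematics of Operations Research 8 (1983) 327–341.

[3] N. Bansal, On a generalization of iterated and randomized rounding, in: Proc. of STOC, 2019.

[4] J. Beck, Balancing families of integer sequences, Combinatorica 1 (1981) 209–216.

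[5] J. Beck, T. Fiala, "Integer-making" theorems, Discrete Applied Mathematics 3 (1981) 1–8.

[6] G. Bohus, On the discrepancy of 3 permutations, Random Structures and Algorithms 1 (1990) 215–220.

[7] T. Brihaye, K. Chatterjee, S. Mohr, M. Weininger, Risk-aware Markov decision processes using cumulative prospect theory, arXiv:2505.09514, 2025.

[8] M. Charikar, A. Newman, A. Nikolov, Tight hardness results for minimizing discrepancy, in: Proc. of SODA, 2011.

[9] E. Delage, D. Kuhn, W. Wiesemann, "Dice"-sion-making under uncertainty: When can a random decision reduce risk?, Management Science 65 (2019) 3282–3301.

[10] A. Dvoretzky, A. Wald, J. Wolfowitz, Elimination of randomization in certain statistical decision procedures and zero-sum two-person games, Annals of Mathematical Statistics 22 (1951) 1–21.

[11] F. Eisenbrand, D. Pálvölgyi, T. Rothvoß, Bin packing via discrepancy of permutations, ACM Transactions on Algorithms 9 (3) (2013).

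[12] C. Franks, A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy, Combinatorics, Probability and Computing 30 (2021).

[13] V. Guruswami, Inapproximability results for set splitting and satisfiability problems with no mixed clauses, Algorithmica 38 (2004) 451–469.

[14] G. Jeantet, O. Spanjaard, Computing rank dependent utility in graphical models for sequential decision problems, Artificial Intelligence 175 (2011) 1366–1389.

[15] U. Karmarkar, Subjectively weighted utility and the Allais paradox, Organizational Behavior and Human Performance 24 (1979) 67–72.

[16] D. Kunisky, The discrepancy of unsatisfiable matrices and a lower bound for the Komlós conjecture constant, SIAM Journal on Discrete Mathematics 37 (2023).

[17] M.J. Machina, Dynamic consistency and non-expected utility models of choice under uncertainty, Journal of Economic Literature 27 (1989) 1622–1668.

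[18] C.T. Ng, K. Nikodem, On approximately convex functions, Proceedings of the American Mathematical Society 118 (1993) 103–108.

[19] D. Prelec, The probability weighting function, Econometrica 66 (1998) 497–527.

[20] J. Quiggin, Generalized Expected Utility Theory: The Rank-Dependent Model, Kluwer, 1993.

[21] P. Wakker, Separating marginal utility and probabilistic risk aversion, Theory and Decision 36 (1994) 1–44.
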